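# THE BOOTSTRAP DISTRIBUTION OF A MEAN AT A SINGLE POINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider Efron's bootstrap, with resample size $n$, for $n$ independent observations from a fixed nondegenerate law. Hall (1990) showed that the bootstrap distribution function of the mean has a nonrandom, nondegenerate limit in just three cases: attraction to the normal law, and a dominant slowly varying tail on the right or on the left. We prove that convergence in probability of the standardized bootstrap distribution function at one point already forces one of these cases. The bootstrap probability that the resample mean does not exceed the sample mean converges in them to $1/2$, $1/(e-1)$ and $(e-2)/(e-1)$, respectively, and it has no other constant limit. With arbitrary data-dependent centring and positive scaling, convergence at three points to distinct limits in $(0,1)$ is achievable exactly when the law is attracted to the normal or its absolute value has a slowly varying tail. At two points it is always achievable. Under attraction to the normal law, the expected error of the normal approximation at the origin has the same order as the expected uniform error, up to terms of order $n^{-1/2}$.

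## 1. Introduction

The bootstrap distribution of a mean may remain random in the limit when the variance is infinite; see Athreya [1] and Knight [16]. Hall [12] identified the populations for which it does not. Necessary conditions for convergence were also obtained by Giné and Zinn [10] and Csörgő and Mason [5]. Later work treated almost sure convergence with random norming (Sepanski [20]), triangular arrays (Mammen [17]; del Barrio, Matrán and Cuesta-Albertos [7]) and the Studentized mean (Mason and Shao [18]).

These converse results start from the behaviour of an entire distribution. In applications, often only one of its values is computed. For example, the bias correction in Efron's $BC_a$ method [8] is the normal quantile of the bootstrap probability that the resample mean lies below the sample mean. Could such a number settle down while the rest of the bootstrap distribution continues to fluctuate? For a fixed nondegenerate population and resamples of size $n$, we prove the following.

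1. If the variance of the standardized bootstrap distribution function tends to zero at one real point, then one of Hall's three cases holds. [Theorem 2.1.]
2. The value at the origin requires no norming. Its only constant limits in probability are $1/2$, $1/(e-1)$ and $(e-2)/(e-1)$, and the limit identifies the case. It tends to $1/2$ almost surely if and only if the variance of the population is finite. [Theorem 2.1 and Proposition 2.1.]
3. When location and positive scale are arbitrary functions of the data, convergence at two points carries no information. Convergence at three points, to distinct limits in $(0,1)$, can be arranged if and only if the population is attracted to the normal law or its absolute value has a slowly varying tail. [Theorem 2.2.]
4. In the domain of attraction of the normal law, the origin alone determines the order of the expected uniform distance from normality, up to terms of order $n^{-1/2}$. We identify that order. [Theorem 2.3.]

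The last result is modelled on the rate-determining sets of Hall [11], who studied symmetric pairs of points for ordinary sums, and of Hall and Wang [13], who found three-point sets for Student's statistic. For ordinary sums, convergence at the origin says nothing about the tails, since a sum of continuous symmetric variables is negative with probability $1/2$. We know of no earlier converse theorem for the bootstrap based on finitely many points. Pointwise discrepancies from normality do appear in the diagnostic tests of Cavaliere, Fanelli and Georgiev [4], where consistency is proved for alternatives whose limiting discrepancy is assumed to be nonzero.

Throughout, $X,X_1,X_2,\dots$ are independent with nondegenerate distribution function $F$. The sample $\mathscr X=\{X_1,\dots,X_n\}$ has mean $\bar X$, and $\bar X^*$ is the mean of $n$ draws from $\mathscr X$ with replacement. We write $P^*$ for probability given the data, and put
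$$
W=n(\bar X^*-\bar X),\qquad V_n^2=\sum_{i\le n}(X_i-\bar X)^2,\qquad G_n(x)=P^*(W\le xV_n),
$$
$$
\pi_n=G_n(0)=P^*(\bar X^*\le\bar X),\qquad \Delta_n=\sup_x|G_n(x)-\Phi(x)|.
$$
The variables $N,N_1,N_2,\dots$ are Poisson with mean 1, and $Z$ is standard normal, with distribution function $\Phi$ and density $\phi$. They are independent of each other and of everything else. Finally,
$$
T(t)=P(|X|>t),\qquad U(t)=E\{X^2I(|X|\le t)\},\qquad Q(t)=T(t)+t^{-2}U(t).
$$

## 2. Results

We use four conditions on $F$, with limits taken as $t\to\infty$.

- **(N)** $F$ is in the domain of attraction of the normal law; equivalently, $t^2T(t)/U(t)\to0$.
- **(S)** $T$ is positive and slowly varying.
- **(S+)** Condition (S) holds and $P(X>t)/T(t)\to1$.
- **(S−)** Condition (S) holds and $P(X>t)/T(t)\to0$.

Hall's three cases [12, Theorem 2.1] are (N), (S+) and (S−). In particular, (N) implies $\Delta_n\to_p0$.

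**THEOREM 2.1.** *The following are equivalent.*

(a) *For some real $x$, $\operatorname{var}G_n(x)\to0$.*

(b) *For every real $x$ that is not a nonzero integer, $G_n(x)$ converges in probability to a constant.*

(c) *One of* (N), (S+), (S−) *holds.*

*Moreover,*
$$
\pi_n\to_p\begin{cases}1/2&\text{under (N)},\\ 1/(e-1)&\text{under (S+)},\\ (e-2)/(e-1)&\text{under (S−)}.\end{cases}
$$

**REMARK 2.1.** Condition (a) holds whenever $G_n(x)-c_n\to_p0$ for some constants $c_n$. Also, (S) is impossible if $E|X|^\varepsilon<\infty$ for some $\varepsilon>0$. For such populations, outside (N), there is therefore no $x$ at which $G_n(x)$ consistently estimates any nonrandom sequence.

**REMARK 2.2.** The constants $1/(e-1)$ and $(e-2)/(e-1)$ cannot be read from the Poisson limit laws, which have an atom at zero. That atom is split by the second largest observation, the remaining tie by the third largest, and so on.

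If (S) holds and $P(X>t)/T(t)\to p$, the signs of the observations of largest modulus are asymptotically independent. Formula (3.5) below then shows that $\pi_n$ converges in distribution to $\sum_{j\ge1}C_je^{-j}$, where the $C_j$ are independent and equal $1$ or $e-2$ with probabilities $p$ and $1-p$. For $0<p<1$ this is a continuous law on a Cantor set.

**PROPOSITION 2.1.** *We have $\pi_n\to1/2$ almost surely if and only if $EX^2<\infty$.*

Dividing by a positive quantity does not change a sign. Thus the conclusions about $\pi_n$ apply to every positive norming of $\bar X^*-\bar X$, including norming computed from the resample.

Hall also allows arbitrary centring. In that setting the required number of points is three.

**THEOREM 2.2.** *Condition* (N) *or condition* (S) *holds if and only if there exist numbers $x_1<x_2<x_3$ and $0<\rho_1<\rho_2<\rho_3<1$, and $\mathscr X$-measurable variables $A_n$ and $B_n>0$, such that*
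$$
P^*\{(\bar X^*-A_n)/B_n\le x_i\}\to_p\rho_i,\qquad i=1,2,3.\tag{2.1}
$$
*For every nondegenerate $F$, and any $x_1<x_2$ and $0<\rho_1<\rho_2<1$, one can choose $A_n$ and $B_n>0$ so that* (2.1) *holds for $i=1,2$.*

**REMARK 2.3.** A nondegenerate limit of bootstrap distributions is infinitely divisible, and so has unbounded support. Hence convergence to such a limit implies (2.1). Unlike convergence of the whole distribution with $B_n>0$, condition (2.1) does not require either tail to dominate.

We turn to rates. For large $n$, define $b_n$ by $nQ(b_n)=1$, and put
$$
\delta_n=nT(b_n)+b_n^{-3}E\Big|\sum_{i\le n}X_i^3I(|X_i|\le b_n)\Big|.
$$

**THEOREM 2.3.** *Assume* (N) *and $EX=0$. Then*
$$
E|\pi_n-\tfrac12|+n^{-1/2}\ \asymp\ E\Delta_n+n^{-1/2}\ \asymp\ \delta_n+n^{-1/2},
$$
*where $\asymp$ means that the ratio is bounded away from zero and infinity as $n\to\infty$.*

The assumption $EX=0$ matters only in the formula for $\delta_n$, because $G_n$ is invariant under translation.

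**REMARK 2.4.** For any nondegenerate $F$ and $0<\alpha<1$,
$$
E|\pi_n-\tfrac12|=O(n^{-\alpha/2})\quad\Longleftrightarrow\quad T(t)=O(t^{-2-\alpha}).
$$
Indeed, either side implies (N), and we may take $EX=0$. The right side gives $\delta_n=O(n^{-\alpha/2})$ directly. The left side gives $T(b_n)=O(n^{-1-\alpha/2})$. Since $b_n=n^{1/2+o(1)}$, the variance is then finite. Hence $b_n\asymp n^{1/2}$, and the right side follows. Symmetry of $F$ does not improve this rate.

## 3. Proofs

If both (N) and (S) fail, the sample can contain any prescribed number of nearly equal outliers. We shall show that the resulting bootstrap laws cannot all share the required quantiles. Slowly varying tails need a separate argument, which resolves ties.

Call a sequence of nonrandom samples, with sizes tending to infinity, *regular* if its empirical distribution functions converge uniformly to $F$. Almost every realization of the data gives a regular sequence.

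**LEMMA 3.1.** *Fix $r\ge0$. In each sample of a regular sequence select $r$ values $y_1,\dots,y_r$, and let $W'$ be the version of $W$ formed from the other $n-r$ values. Then $\sup_tP^*(t\le W\le t+L)\to0$ for each $L\ge0$, and*
$$
\sup_t\Big|P^*(W\le t)-P^*\Big\{\sum_{i\le r}y_i(N_i-1)+W'\le t\Big\}\Big|\to0.\tag{3.1}
$$

**PROOF.** Let $R_m$ be the sum of $m$ independent draws from the unselected values, and let $\xi$ be one such draw. The Kolmogorov–Rogozin inequality [19, Chapter III] states that
$$
\sup_tP^*(t\le R_m\le t+l)\le C\big[m\{1-\sup_tP^*(t\le\xi\le t+l)\}\big]^{-1/2}.
$$
Since $F$ is nondegenerate, the right side is $O(m^{-1/2})$ for a sufficiently small fixed $l>0$. Covering a longer interval gives the same order for every fixed length. The case $r=0$ proves the first assertion.

The numbers of times that $y_1,\dots,y_r$ are drawn converge in total variation to $(N_1,\dots,N_r)$. Given that these numbers are $k_1,\dots,k_r$, the other draws contribute $R_{n-\sum k_i}$, whereas $W'$ involves $R_{n-r}$. These sums differ by a fixed number of draws, whose laws are tight. By the concentration bound, their distribution functions differ uniformly by $o(1)$. This proves (3.1). □

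Two consequences will be used. First, the largest atom of $W$ tends to zero almost surely. The hypotheses in Theorem 2.1(a) and (2.1) are therefore preserved when $X$ is replaced by $-X$, with the points and limits reflected. Second, selecting the single value $X_1$ shows that its deletion changes $\pi_n$ by $o(1)$ almost surely. Hence
$$
E\pi_n-E\pi_{n-1}\to0.\tag{3.2}
$$

For $v\ge0$, let $H_k$ be the distribution function of $vZ+\sum_{i\le k}(N_i-1)$.

**LEMMA 3.2.** *Suppose that neither* (N) *nor* (S) *holds. After replacing $X$ by $-X$ if necessary, there exist $v\ge0$, an infinite set $\mathcal N$ of sample sizes and numbers $s_n>0$, with $nT(s_n/2)\le4$ on $\mathcal N$, having the following property.*

*Let $k\ge1$, and let $\mathcal E_n$ be sets of samples whose probabilities tend to 1 along an infinite subset of $\mathcal N$. Along a further subsequence there is a regular sequence of samples from $\mathcal E_n$ such that:*

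(i) *$k$ of the values equal $s_n\{1+o(1)\}$;*

(ii) *the variable $W'$ formed from the other values satisfies $W'/s_n\to vZ$ in distribution;*

(iii) *$V_n^2/s_n^2\to v^2+k$, and the law of $W/s_n$ converges to $H_k$.*

**PROOF.** We first show that
$$
T(t)-T(2t)=o\{Q(t)\}\tag{3.3}
$$
is impossible. Put $\beta(t)=t^{-2}U(t)/Q(t)$. Under (3.3),
$$
\beta(2t)=\frac{\beta(t)}{4-3\beta(t)}+o(1).
$$
As (N) fails, there is $c\in(0,1)$ such that $\beta(t_0)\le c$ for arbitrarily large $t_0$. On $[0,c]$ we have $\beta/(4-3\beta)\le\beta/(4-3c)$, and $4-3c>1$. For a sufficiently large such $t_0$, induction gives $\beta(2^jt_0)\le c$ for all $j$, and then $\beta(2^jt_0)\to0$. Now (3.3) gives $T(2^{j+1}t_0)/T(2^jt_0)\to1$. By monotonicity (S) holds, a contradiction.

We may thus choose $t_j\to\infty$ with $T(t_j)-T(2t_j)\ge cQ(t_j)$ for some $c>0$. Put $n=\lfloor1/Q(t_j)\rfloor$. By compactness, along a subsequence there is $y_0$ with $1\le|y_0|\le2$ such that
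$$
\liminf nP(|X/t_j-y_0|<\varepsilon)>0\qquad\text{for every }\varepsilon>0.
$$
Reflect so that $y_0>0$, and set $s_n=y_0t_j$. Then $nQ(s_n)\le1$, which gives $nT(s_n/2)\le4$. Along a further subsequence $\mathcal N$, the measures $\min(y^2,1)\,nP(X/s_n\in dy)$ converge vaguely to a measure $m$ of mass at most 1. Put $v^2=m(\{0\})$.

Fix $\varepsilon\in(0,1/2)$ with $m(\{-\varepsilon,\varepsilon\})=0$. Consider the event that $k$ values satisfy $|X_i/s_n-1|<\varepsilon$ and all the others satisfy $|X_i|\le\varepsilon s_n$. Its probability is bounded away from zero, because $nT(\varepsilon s_n)\le\varepsilon^{-2}$.

Given this event, the sum of $X_i^2/s_n^2$ over the small values has mean tending to $m[-\varepsilon,\varepsilon]$ and variance at most $\varepsilon^2+o(1)$. For large $n$ it therefore lies within $2\varepsilon$ of $m[-\varepsilon,\varepsilon]$ with conditional probability at least $1/2$.

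Since (N) fails, $EX^2=\infty$. The inequality
$$
|\bar X|\le K+\Big(n^{-1}\sum X_i^2\Big)^{1/2}\Big\{n^{-1}\sum I(|X_i|>K)\Big\}^{1/2},
$$
with $K$ large, then shows that $n\bar X^2/\sum X_i^2\to_p0$.

An event whose probability stays away from zero eventually meets any event whose probability tends to 1. Letting $\varepsilon\downarrow0$ along a diagonal sequence, we obtain regular samples in $\mathcal E_n$ satisfying (i). Their other values are uniformly $o(s_n)$ and have sum of squares $\{v^2+o(1)\}s_n^2$, and also $n\bar X^2=o(s_n^2)$. It follows that $V_n^2/s_n^2\to v^2+k$ and that the bootstrap variance of $W'/s_n$ tends to $v^2$. Lindeberg's theorem gives (ii), and Lemma 3.1 completes (iii). □

We call $q$ a $\rho$-quantile of $H$ if $H(q-)\le\rho\le H(q)$.

**LEMMA 3.3.** *Fix $v\ge0$.*

(i) *If $x(k+v^2)^{1/2}$ is a $\rho$-quantile of $H_k$ for every $k\ge1$, then $x=0$, $\rho=1/2$ and $v=0$.*

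(ii) *Let $0<\rho_1<\rho_2<\rho_3<1$, and let $c_1,c_2,c_3$ be nonzero with sum zero. Suppose that for every $k\ge1$ there are $\rho_i$-quantiles $q_{ik}$ of $H_k$ with $\sum_ic_iq_{ik}=0$. Then*
$$
v=0,\qquad(\rho_1,\rho_2,\rho_3)=(\Phi(-1),\tfrac12,\Phi(1)),\qquad c_1=c_3=-c_2/2.
$$

**PROOF.** Define
$$
\Gamma(u)=\tfrac12+E\lfloor u-vZ\rfloor,\qquad\Lambda(y)=\inf\{u:\Gamma(u)\ge y\},\qquad\lambda(y)=\Lambda(y)-y.
$$
The function $\lambda$ is bounded, has period 1, and is odd apart from its jumps.

If $v=0$, then $\Lambda=0$ on $(-\frac12,\frac12]$. If $v>0$, then $\Gamma$ is continuous and strictly increasing, and $\Gamma(u)-u$ is a Gaussian smoothing of the sawtooth $\lfloor u\rfloor-u+\frac12$. This smoothing solves the heat equation on $(0,\frac12)$ with zero boundary values and positive initial values, so it is positive there. Consequently $0<\Lambda(y)<y$ on $(0,\frac12)$.

In both cases $\lambda<0$ on $(0,\frac12)$, so its Fourier coefficients satisfy
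$$
\hat\lambda(0)=0,\qquad\hat\lambda(-1)=-\hat\lambda(1)\ne0.
$$
Also, $\Lambda$ is continuous at $-\frac16$, and $\Lambda(-\frac16)\in(-\frac16,0]$ vanishes only when $v=0$.

Esseen's expansion for lattice sums [9] states that, uniformly in $u$ and with $y=uk^{-1/2}$,
$$
P\Big\{\sum_{i\le k}(N_i-1)\le u\Big\}=\Phi(y)+k^{-1/2}\phi(y)\Big\{\frac{1-y^2}6+\lfloor u\rfloor-u+\frac12\Big\}+o(k^{-1/2}).
$$
Let $q_k$ be any $\Phi(z)$-quantile of $H_k$, and put $d=(z^2-1)/6$. The central limit theorem gives $q_kk^{-1/2}\to z$. Replace $u$ by $u-vZ$ in the expansion and take expectations. Uniformly for $|u-q_k|\le1$, we obtain
$$
H_k(u)=\Phi\big[k^{-1/2}\{\Gamma(u)-d\}\big]+o(k^{-1/2}).
$$
Thus $\Gamma(q_k-)-o(1)\le zk^{1/2}+d\le\Gamma(q_k)+o(1)$. For every $\eta>0$ and all large real $w$, it follows that
$$
\Lambda(zw+d-\eta)\le q_{\lfloor w^2\rfloor}\le\Lambda(zw+d+\eta).
$$

If $z=0$, this gives $q_k\to\Lambda(-\frac16)$. If $z\ne0$, the gap between the bounds is periodic in $w$ with mean $2\eta$. Write $f\approx g$ when $R^{-1}\int_1^R|f-g|\,dw\to0$ as $R\to\infty$. In either case,
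$$
q_{\lfloor w^2\rfloor}-zw\approx d+\lambda(zw+d).\tag{3.4}
$$
The relation $\approx$ preserves the coefficient $\lim R^{-1}\int_1^Rf(w)e^{-2\pi i\omega w}dw$ at each frequency $\omega$. When $z\ne0$, the coefficient of $\lambda(zw+d)$ is $\hat\lambda(j)e^{2\pi ijd}$ at $\omega=jz$, $j\in\mathbb Z$, and is zero at other frequencies.

In (i), the central limit theorem gives $\rho=\Phi(x)$, so $z=x$ and the left side of (3.4) tends to zero. If $x\ne0$, this contradicts $\hat\lambda(1)\ne0$. If $x=0$, it gives $\Lambda(-\frac16)=0$, and hence $v=0$.

In (ii), put $z_i=\Phi^{-1}(\rho_i)$ and $d_i=(z_i^2-1)/6$. Then $\sum c_iz_i=0$, and (3.4) yields
$$
\sum_ic_i\{d_i+\lambda(z_iw+d_i)\}\approx0.
$$
If no $z_i$ vanishes, frequency zero gives $\sum c_iz_i^2=0$. Together with $\sum c_i=\sum c_iz_i=0$, this is impossible for three distinct $z_i$.

So one $z_i$ vanishes. Of the other two, take one of smaller modulus and use it as the frequency. Its nonzero coefficient can be cancelled only if the two moduli are equal. Hence $(z_1,z_2,z_3)=(-z,0,z)$ for some $z>0$, and $c_1=c_3=-c_2/2$.

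With $d=(z^2-1)/6$, frequency $z$ now gives $\sin2\pi d=0$, while frequency zero gives $d=\Lambda(-\frac16)\in(-\frac16,0]$. Therefore $d=0$, $z=1$ and $v=0$. □

Let $M_1,\dots,M_n$ be the observations in order of decreasing modulus. Part (i) of the next lemma is a form of the classical dominance of extremes; compare Darling [6] and [12, Lemma 3.1].

**LEMMA 3.4.** *Assume* (S).

(i) *For each fixed $r$, $\sum_{i>r}|M_i|=o_p(|M_r|)$.*

(ii) *If $g_n$ is a positive measurable function of $|M_2|,\dots,|M_n|$, then $\big|\log(|M_1|/g_n)\big|\to_p\infty$.*

(iii) *Under* (S+), *respectively* (S−), *the values $M_1,\dots,M_r$ are all positive, respectively all negative, with probability tending to 1. If neither condition holds, there is a subsequence along which, for each $r$, both events have probabilities bounded away from zero.*

**PROOF.** For $\mu>0$, slow variation lets us choose $t_n$ with $nT(t_n)\to\mu$. By taking $\mu$ large, we make $\limsup P(|M_r|\le t_n)$ as small as we wish.

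Karamata's theorem [3] gives $E\{|X|I(|X|\le t)\}=o\{tT(t)\}$. The probability that some $i$ satisfies
$$
|X_i|>t_n,\qquad\sum_{j\ne i}|X_j|I(|X_j|\le|X_i|)>\varepsilon|X_i|
$$
is at most
$$
nT(t_n)\sup_{t\ge t_n}\frac{nE\{|X|I(|X|\le t)\}}{\varepsilon t}\to0.
$$
This proves (i).

For (ii), evaluate $g_n$ on the ordered moduli of the observations other than $X_i$, which are independent of $X_i$. The probability that some $i$ has $|X_i|>t_n$ and $K^{-1}<|X_i|/g_n\le K$ is at most $n\sup_{t\ge t_n}\{T(t)-T(K^2t)\}$. This tends to zero.

The first assertion of (iii) holds because the expected number of observations beyond $t_n$ in the smaller tail tends to zero. For the second, put $p(t)=P(X>t)/T(t)$. Its oscillation on $[t,2t]$ tends to zero. If it tends neither to 0 nor to 1, it therefore has a limit $p\in(0,1)$ along some sequence $t\to\infty$. Take $n=\lfloor1/T(t)\rfloor$. The numbers of observations above $t$ and below $-t$ converge to independent Poisson variables with means $p$ and $1-p$, and the assertion follows. □

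**PROOF OF THEOREM 2.1.** (i) *Condition* (a) *implies* (N) *or* (S). Suppose that both fail. Apply Lemma 3.2, passing to a subsequence on which $EG_n(x)\to\rho$. Let $\mathcal E_n$ require $|G_n(x)-\rho|\le\eta_n$, where $\eta_n\to0$ sufficiently slowly. The portmanteau theorem shows that $x(k+v^2)^{1/2}$ is a $\rho$-quantile of $H_k$ for every $k$. By Lemma 3.3(i), $x=0$, $\rho=1/2$ and $v=0$.

By (a) and (3.2), $\pi_{n-1}\to_p1/2$ along the same subsequence. Let $\pi^{(i)}$ be the statistic computed without $X_i$. Then
$$
P\{|X_i|>s_n/2\text{ and }|\pi^{(i)}-\tfrac12|>\eta\text{ for some }i\}\le4P(|\pi_{n-1}-\tfrac12|>\eta)\to0.
$$
We may thus add to $\mathcal E_n$ the requirement that $|\pi^{(i)}-\frac12|\le\eta_n$ whenever $|X_i|>s_n/2$.

Take $k=1$ in Lemma 3.2. On the resulting samples, $W'/s_n\to0$ and $P^*(W'\le0)\to1/2$. By (3.1),
$$
\pi_n\to P(N=0)+\tfrac12P(N=1)=\frac3{2e}\ne\frac12,
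$$
a contradiction.

(ii) *Slowly varying tails.* Assume (S). After removal of $M_1,\dots,M_r$, the remaining bootstrap sum satisfies $E^*|W'|\le2\sum_{i>r}|M_i|$. By Lemma 3.4(i), the sum $\sum_{i\le r}M_i(N_i-1)+W'$ is therefore dominated by its first term with $N_i\ne1$, if there is one.

Put $c(y)=1$ for $y>0$ and $c(y)=e-2$ otherwise. Since $P(N=0)=P(N=1)=e^{-1}$ and $P(N\ge2)=(e-2)e^{-1}$, Lemma 3.1 gives
$$
\Big|\pi_n-\sum_{j\le r}c(M_j)e^{-j}\Big|\le e^{-r}+o_p(1).\tag{3.5}
$$
Also $V_n/|M_1|\to_p1$, and the bootstrap law of $W/M_1$ converges in probability to that of $N-1$. These facts and Lemma 3.4(iii) give (b) and the stated limits under (S+) or (S−). Under (N) we have $\Delta_n\to_p0$. So (c) implies (b), which clearly implies (a).

It remains to show that (a) and (S) force (S+) or (S−). By reflection, take $x\ge0$. We shall find disjoint compact sets $K_+$ and $K_-$ such that, for each $r$,
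$$
\operatorname{dist}\{G_n(x),K_\pm\}\le e^{-r}+o_p(1)\quad\text{when }M_1,\dots,M_{r+1}\text{ all have sign }\pm.\tag{3.6}
$$
This suffices. If neither tail dominated, Lemma 3.4(iii) and (a) would put a limit point of $EG_n(x)$ in both sets.

For $x=0$, use (3.5) with $K_+=\{1/(e-1)\}$ and $K_-=\{(e-2)/(e-1)\}$. For $0<x<1$, take $K_+=\{2/e\}$ and $K_-=\{1-1/e\}$. For $x>1$, take $K_+=[P(N-1<x),P(N-1\le x)]$ and $K_-=\{1\}$.

For $x=1$, put $\tau=V_n-|M_1|$. Let $\bar X'$ and $V'^2$ be the mean and centred sum of squares without $M_1$. We have
$$
V_n^2=V'^2+(1-n^{-1})(M_1-\bar X')^2,\qquad V'^2=M_2^2\{1+o_p(1)\},\qquad\bar X'=O_p(|M_2|/n).
$$
Hence
$$
\tau=\frac{M_2^2}{2|M_1|}\{1+o_p(1)\}-\frac{|M_1|}{2n}\{1+o_p(1)\}.
$$
Lemma 3.4(ii), with $g_n=n^{1/2}|M_2|$, shows that with probability tending to 1 one of these terms dominates the other. Taking next $g_n=M_2^2/|M_j|$ and $g_n=n|M_j|$, we find that $\big|\log|\tau/M_j|\big|\to_p\infty$ for each fixed $j\ge2$.

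The event $W\le V_n$ is asymptotically decided by $N_1$, unless $M_1(N_1-1)=|M_1|$. In that case it becomes
$$
\sum_{i=2}^{r+1}M_i(N_i-1)+W'\le\tau,
$$
where $W'$ is formed without $M_1,\dots,M_{r+1}$. Suppose those values have a common sign, and that exactly $j$ of $M_2,\dots,M_{r+1}$ exceed $|\tau|$ in modulus. The argument for (3.5) shows that this last event has probability within $e^{-r}+o_p(1)$ of
$$
c(M_1)\sum_{i=1}^je^{-i}+e^{-j}I(\tau>0).
$$
Thus (3.6) holds with
$$
K_+=\frac2e+\frac{\Theta(1)}{2e},\qquad K_-=1-\frac1e+\frac{\Theta(e-2)}e,
$$
where $\Theta(c)$ is the compact set
$$
\Theta(c)=\Big\{c\sum_{i=1}^je^{-i}+\iota e^{-j}:\ 0\le j\le\infty,\ \iota\in\{0,1\}\Big\}.
$$
Each element of $K_+$ is the value at $e$ of a rational function with rational coefficients that tends to 0 at infinity. Each element of $K_-$ is the value at $e$ of such a function tending to 1. Since $e$ is transcendental, the sets are disjoint. □

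**PROOF OF THEOREM 2.2.** (i) *Necessity.* Put
$$
t_i=n(A_n+B_nx_i-\bar X),\qquad(c_1,c_2,c_3)=(x_3-x_2,\ x_1-x_3,\ x_2-x_1).
$$
Then $\sum c_i=0$ and $\sum c_it_i=0$. If (N) and (S) both fail, Lemma 3.2 supplies, for each $k$, samples on which $P^*(W\le t_i)\to\rho_i$. The ratios $t_i/s_n$ are bounded, and their limit points are $\rho_i$-quantiles of $H_k$. Lemma 3.3(ii) now gives $v=0$, $t_1+t_3=2t_2$ and $(\rho_1,\rho_2,\rho_3)=(\Phi(-1),\frac12,\Phi(1))$.

To exclude this case, take $k=1$ and call the large observation $y$. The three quantiles of $N-1$ are $-1,0,1$, so $t_i'=t_i-(i-2)y$ is $o(s_n)$. By (3.1),
$$
\rho_i=P(N<i-1)+P(N=i-1)P^*(W'\le t_i')+o(1).
$$
The probabilities $P^*(W'\le t_i')$, for $i=1,2,3$, therefore tend to
$$
e\Phi(-1)=0.43\ldots,\qquad e/2-1=0.35\ldots,\qquad2e\Phi(1)-4=0.57\ldots.
$$
Eventually $t_2'<\min(t_1',t_3')$. This contradicts $t_1'+t_3'=2t_2'$.

(ii) *Sufficiency.* Let $\xi(\rho)$ be the smallest $\rho$-quantile of the bootstrap law of $W$. Since the atoms vanish, $P^*\{W\le\xi(\rho)\}\to\rho$ almost surely, and distinct levels eventually have distinct quantiles. We can choose $A_n$ and $B_n>0$ to make any two of the $t_i$ equal to the corresponding quantiles. This proves the assertion about two points.

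Under (N), three-point convergence follows from $\Delta_n\to_p0$. Under (S), take
$$
(x_1,x_2,x_3)=(0,2,3),\qquad(\rho_1,\rho_2,\rho_3)=(1/5,\ 1/e,\ 1-1/e).
$$
When $M_1>0$, set $t_1=\xi(\rho_1)$ and $t_3=\xi(\rho_3)$. Then $(t_1,t_2,t_3)/|M_1|=(-1,-\frac13,0)+o_p(1)$, and $P(N-1\le-\frac13)=\rho_2$.

When $M_1<0$, set $t_1=\xi(\rho_1)$ and $t_2=\xi(\rho_2)$. Then $(t_1,t_2,t_3)/|M_1|=(-1,0,\frac12)+o_p(1)$, and $P(1-N\le\frac12)=\rho_3$. Thus (2.1) holds. □

For the remaining proofs we recall standard consequences of (N) and $EX=0$; see [3, 15]. The function $U$ is slowly varying, so $E\{X^4I(|X|\le t)\}=o\{t^2U(t)\}$. Moreover, $b_n=n^{1/2+o(1)}$, $nU(b_n)/b_n^2\to1$, $V_n/b_n\to_p1$, and $nT(\varepsilon b_n)\to0$ for every $\varepsilon>0$.

**LEMMA 3.5.** *Assume* (N) *and $EX=0$, and fix $\varepsilon>0$. There exist $c>0$ and events $\mathcal B_n$, determined by $X_1,\dots,X_{n-1}$, with $P(\mathcal B_n)\to1$, such that for all large $n$,*
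$$
|\pi_n-\tfrac12|\ge c\quad\text{on }\mathcal B_n\cap\{|X_n|>\varepsilon b_n\}.
$$
*Furthermore, $nT(\varepsilon b_n)=O(E|\pi_n-\frac12|)$.*

**PROOF.** Let $\mathcal B_n$ require that $\max_{i<n}|X_i|\le\varepsilon b_n$ and $0<V_{n-1}\le2b_n$. Require also that $\Delta_{n-1}$, and the uniform distance from $F$ of the empirical distribution function of $X_1,\dots,X_{n-1}$, be at most $\eta_n$. Here $\eta_n\to0$ sufficiently slowly.

Lemma 3.1 applies to every regular sequence. Hence, uniformly on $\mathcal B_n$ and in the value of $X_n$,
$$
\pi_n=\tfrac12+\psi(X_n/V_{n-1})+o(1),\qquad\psi(u)=P\{Z+u(N-1)\le0\}-\tfrac12.
$$
The function $\psi$ is odd and continuous, and tends to $3/(2e)-1/2>0$ at $+\infty$.

For $u>0$, put $h(j)=\Phi(uj)-\frac12$. Then $h(j)\le jh(1)$ for integers $j\ge-1$, with strict inequality for $j\ge2$. So $\psi(u)=-Eh(N-1)>0$. Consequently $|\psi|$ is bounded away from zero on $|u|\ge\varepsilon/2$, which proves the first assertion.

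The $n$ events obtained by letting each observation in turn play the role of $X_n$ are disjoint. Therefore $E|\pi_n-\frac12|\ge c\,nT(\varepsilon b_n)P(\mathcal B_n)$. □

**PROOF OF PROPOSITION 2.1.** Finite variance implies $\Delta_n\to0$ almost surely [2]. Conversely, suppose that $\pi_n\to1/2$ almost surely and $EX^2=\infty$. Theorem 2.1 gives (N), and we may assume $EX=0$.

Since $U(t)\to\infty$, for every large $t$,
$$
E\{X^2U(|X|)^{-1}I(|X|>t)\}\ge\lim_{R\to\infty}\{1-U(t)/U(R)\}=1.
$$
These expectations do not tend to zero, so they are infinite. For large $n$, the inequality $b_n<t$ is equivalent to $n<1/Q(t)$, and $1/Q(t)\sim t^2/U(t)$. Hence $\sum T(b_n)=\infty$, and the independent events $\mathcal A_n=\{|X_n|>b_n\}$ occur infinitely often almost surely.

Take $\mathcal B_n$ from Lemma 3.5 with $\varepsilon=1$. It is independent of $\mathcal A_n,\mathcal A_{n+1},\dots$. Decomposing according to the last of $\mathcal A_l,\dots,\mathcal A_m$ that occurs gives
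$$
P\Big\{\bigcup_{n=l}^m(\mathcal A_n\cap\mathcal B_n)\Big\}\ge\inf_{n\ge l}P(\mathcal B_n)\,P\Big(\bigcup_{n=l}^m\mathcal A_n\Big).
$$
Let $m\to\infty$ and then $l\to\infty$. We find that almost surely $|\pi_n-\frac12|\ge c$ infinitely often, a contradiction. □

**PROOF OF THEOREM 2.3.** Rescale so that $4<EX^2\le\infty$. Then $b=b_n$ satisfies $b^2\ge4n$ for large $n$. Put
$$
Y_i=b^{-1}X_iI(|X_i|\le b),\qquad S=\sum Y_i^3,\qquad e_n=E|\pi_n-\tfrac12|,
$$
$$
\gamma=nEY_1^4+nT(b),\qquad\omega=\gamma+n^{-1/2}.
$$
Constants $c,C>0$ may depend on $F$ and change from line to line.

(i) *An expansion in mean.* Let $\mathcal G$ be the event that $\max|X_i|\le b$, $|\bar X|\le1$ and $3/4\le\sum Y_i^2\le2$. The variable $\sum Y_i^2$ has variance at most $\gamma$, and its mean is at most 1 and tends to 1. The variable $b\sum Y_i/n$ has mean tending to zero and variance at most $b^2/n^2$. Chebyshev's inequality gives $P(\mathcal G^c)\le C\omega$. Since
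$$
|S|\le\sum Y_i^2\le2+2\Big(\sum Y_i^2-E\sum Y_i^2\Big)^2,
$$
we also have $E\{|S|I(\mathcal G^c)\}\le C\omega$.

Put $a_i=(X_i-\bar X)/V_n$ and $L_j=\sum a_i^j$. On $\mathcal G$,
$$
\tfrac12\le V_n^2/b^2\le2,\qquad L_3=(b/V_n)^3S+O(b^{-1}),\qquad L_4\le C\Big(\sum Y_i^4+n^{-1}\Big).\tag{3.7}
$$
The characteristic function of $G_n$ is $f(t)=(n^{-1}\sum_je^{ita_j})^n$. We claim that, for all $t$,
$$
\big|f(t)-e^{-t^2/2}\{1+(it)^3L_3/6\}\big|\le CL_4(t^4+t^6)\{e^{-t^2/4}+|f(t)|\}.\tag{3.8}
$$
Note that $n^{-1}\le L_4\le1$ and $L_3^2\le L_4$. If $t^2L_4$ is below a small absolute constant, Taylor expansion gives
$$
\zeta:=\log f(t)+t^2/2=(it)^3L_3/6+O(t^4L_4),\qquad|\zeta|\le\min(t^2/4,\ C|t|^3L_4^{1/2}).
$$
Then (3.8) follows from $|e^\zeta-1-\zeta|\le|\zeta|^2e^{|\zeta|}$. For all other $t$, the quantity $L_4t^4$ is bounded away from zero, and (3.8) follows from the triangle inequality.

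Let $\chi$ be the empirical characteristic function of the data, and put
$$
D=\sup_x|G_n(x)-\Phi(x)-L_3(1-x^2)\phi(x)/6|.
$$
Esseen's smoothing inequality [19, Chapter V] bounds $D$ by a constant times the sum of $1/t_0$ and the integral of the left side of (3.8) against $dt/t$ over $(0,t_0)$. Take $t_0=\eta V_n$ for a small fixed $\eta>0$. On $\mathcal G$ this gives
$$
D\le CL_4\Big\{1+\int_1^{\eta b}s^5|\chi(s/b)|^n\,ds\Big\}+C/b.\tag{3.9}
$$

Write $h_{kl}=1-\cos\{s(X_k-X_l)/b\}$. For each $j$,
$$
|\chi(s/b)|^n\le\exp\Big(-\frac1{2n}\sum_{k,l\ne j}h_{kl}\Big),
$$
and the right side is independent of $X_j$. Use Hoeffding's representation of a $U$-statistic as an average of means over disjoint pairs [14]. By Jensen's inequality, the right side has expectation at most
$$
(Ee^{-h_{12}/2})^{\lfloor(n-1)/2\rfloor}\le e^{-cnEh_{12}}.
$$
Now restrict $Eh_{12}$ to $|X_1|,|X_2|\le b/s$, and use $1-\cos y\ge y^2/3$ for $|y|\le2$, together with $EX=0$. For small enough $\eta$ and $1\le s\le\eta b$,
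$$
nEh_{12}\ge cs^2U(b/s)/U(b)\ge cs.
$$
The last step is Potter's bound for slowly varying functions [3]. Hence
$$
E|\chi(s/b)|^n\le e^{-cs},\qquad E\{Y_j^4|\chi(s/b)|^n\}\le e^{-cs}EY_1^4.
$$
By (3.7) and (3.9), $E\{DI(\mathcal G)\}\le C\omega$. Using this bound both uniformly in $x$ and at $x=0$, we obtain
$$
E\Delta_n\le C(E|S|+\omega),\qquad E|S|\le C(e_n+\omega).\tag{3.10}
$$

(ii) *The remainder.* Put $R=(\sum Y_i^6)^{1/2}$ and $\kappa=ER$. The Marcinkiewicz–Zygmund inequality bounds $E\{\sum(Y_i^3-EY_i^3)^2\}^{1/2}$ by $CE|S-ES|$. Since also $n|EY_1^3|\le E|S|$,
$$
\kappa\le CE|S|.\tag{3.11}
$$
We have $R\le|Y_1|^3+(\sum_{i>1}Y_i^6)^{1/2}$. Conditioning on $Y_1$ and applying Jensen's inequality gives
$$
\kappa=nE(Y_1^6/R)\ge nE\frac{Y_1^6}{|Y_1|^3+\kappa}.
$$

Fix $0<\varepsilon\le1$ and set $t^2=(\kappa+n^{-1/2})/\varepsilon$. For $t<|y|\le\varepsilon$,
$$
y^4=\frac{y^6}{|y|^3+\kappa}\Big(|y|+\frac\kappa{y^2}\Big)\le\frac{2\varepsilon y^6}{|y|^3+\kappa}.
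$$
Such values contribute at most $2\varepsilon\kappa$ to $\gamma$. Since $b\min(t,1)\to\infty$, slow variation of $U$ gives $nE\{Y_1^4I(|Y_1|\le t)\}=o(t^2)$. The observations with $|X|>\varepsilon b$ contribute at most $nT(\varepsilon b)$. Thus, for large $n$,
$$
\gamma\le nT(\varepsilon b)+3\varepsilon(\kappa+n^{-1/2}).\tag{3.12}
$$

With $\varepsilon=1$, inequalities (3.10)–(3.12) give $E\Delta_n\le C(\delta_n+n^{-1/2})$.

For the reverse direction, (3.10) and (3.11) give $\kappa\le C_1(e_n+\gamma+n^{-1/2})$, where $C_1$ does not depend on $\varepsilon$. Choose $\varepsilon\le1$ with $3\varepsilon C_1\le1/2$. Then (3.12) and Lemma 3.5 imply $\gamma\le C(e_n+n^{-1/2})$. By (3.10),
$$
\delta_n\le\gamma+E|S|\le C(e_n+n^{-1/2}).
$$
Since $e_n\le E\Delta_n$, the theorem follows. □
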